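# Priority Fees, Pending Orders and the Cost of Latency, up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergault, Hafsi and Sánchez-Betancourt introduced an impulse control problem in which a trader buys execution speed from a menu of priority fees and keeps at most $K$ orders pending. Orders with the same fee are executed together at Poisson times. We determine the long-run value of this problem within absolute constant factors, for every menu and every $K$, when the trader tracks a Brownian signal under quadratic loss with unrestricted signed volumes. The answer is a knapsack problem over fee levels, and an explicit strategy attains the upper bound. It follows that $K$ pending orders lower the cost by a factor of order at most $\sqrt K$, and that $\lceil\sqrt K\rceil$ fee levels suffice up to a constant factor. Both orders are sharp.

For non-Poisson execution times that are independent of the signal, respect priority within each venue and have no ties across venues, we bound the value above and below by a scheduling problem without a signal, at the price of doubling $K$. For symmetric finite-variance Lévy signals, Poisson execution and $K=\infty$, we show that a fee ladder increasing in the size of the dislocation is optimal up to an absolute factor. The knapsack formula also gives the order of the long-run profit lost in the CEX-DEX problem with constant price impact.

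**Keywords:** impulse control with delay, priority fees, cost of latency, pending orders, optimal tracking, decentralized finance.

## 1 Introduction

A trader on a decentralized exchange (DEX) has two ways of being executed sooner. She can pay a higher priority fee, or she can have several orders waiting at once. Bergault, Hafsi and Sánchez-Betancourt [3] built a control model with both options. They characterized its value function as a viscosity solution and applied it to trading between a DEX and a centralized exchange (CEX). Their experiments suggest that large dislocations call for high fees, and that performance levels off as fee levels are added.

With $N$ fee levels, their equation carries $2N$ state variables for the pending orders. It does not reveal how much latency costs, which fees are worth paying, or how many fees and pending orders are needed. We answer these questions up to constant factors that depend on neither the menu nor the number of pending orders.

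Our main mathematical result concerns the long-run cost $V_K$ of tracking a Brownian signal of volatility $\sigma$ under quadratic loss, with at most $K$ pending orders of unrestricted sign and size. Fee level $i$ costs $p_i$ and is executed at Poisson rate $\ell_i$. For the independent execution times of [3], Theorem 3.2 states that

$$
\frac{\sigma^2\theta_K}{40}\le V_K\le 16\,\sigma^2\theta_K,\qquad 
\theta_K=\min_{A\neq\emptyset}\ \max\Bigg\{\frac1{\sum_{i\in A}\ell_i},\ \frac1\sigma\Big(\sum_{i\in A}p_i\Big)^{1/2},\ \frac1K\sum_{i\in A}\frac1{\ell_i}\Bigg\},
$$

where $A$ ranges over sets of fee levels. No parameter is assumed small. The theorem also covers any number of independent venues, each of which serves higher fees no later than lower ones.

Theorem 3.1 drops the Poisson assumption, keeping the priority order within venues and excluding ties across them. It shows that ignoring the Brownian signal when choosing times and fees loses at most an absolute factor, if $2K-1$ pending orders are allowed. Theorem 3.4 gives the order of the value for symmetric Lévy signals of finite variance, with Poisson execution and $K=\infty$.

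Earlier work on delayed impulse control treats deterministic delays [4, 10], or a random delay with one pending order [6]. The closest quantitative result that we know is that of Sun, Polyanskiy and Uysal [15]. They solve the sampling of a Wiener process through one channel with random delay, and compare signal-dependent with signal-independent sampling. Without delay, that comparison goes back to [2]. In sampling, a fresh message overwrites a stale one. Orders add up instead, so a trader who races several orders must neutralize the losers, and this limits the gain to $\sqrt K$. Stolyar and Wang [14] showed, in inventory control, that random lead times can be exploited. Small fixed costs without delay are studied in [1, 5].

Financially, our results locate the plateau observed in [3], for Brownian signals and Poisson execution. On one venue that respects priority, one fee and one pending order are within an absolute factor of the optimum. With independent execution times, fees of order $p$ and rates of order $\ell$, the cost instead falls like $1/N$ until $N$ reaches $\min\{\sqrt K,(\sigma^2/(p\ell^2))^{1/3}\}$. Refining the fee grid can then change the cost by an unbounded factor. Theorem 4.1 transfers the formula to the long-run CEX-DEX problem with constant price impact, with constants that depend on the market.

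Shevchenko and Yanovich [13] optimize the fee for one arbitrage opportunity and one order. Their trade-off between fee and mean delay is the single-order case of our function $\Pi$ in Section 3.3. Sending redundant transactions has been studied as a game in [8], and the cost of a fixed latency in an order book in [9].

Section 2 sets out the model. Section 3 states the bounds on the value function, Section 4 treats the CEX-DEX problem, and Section 5 concludes. The longer proofs are in the appendices.

**Notation.** We write $a\asymp b$ when $a/b$ lies between two positive absolute constants. We allow $K=\infty$, with $1/\infty=0$. For a set $A$ of fee levels,

$$
\ell(A)=\sum_{i\in A}\ell_i,\qquad p(A)=\sum_{i\in A}p_i,\qquad M(A)=\sum_{i\in A}\frac1{\ell_i}.
$$

## 2 Problem Formulation

The probability space is a product of three independent factors:

- an execution environment with filtration $(\mathcal E_t)$;
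- a Lévy process $B$ driving the market, which is a Brownian motion except in Section 3.3;
- a uniform variable $\zeta$, known at time $0$, for randomization.

Let $(\mathcal F_t)$ be the augmented filtration that they generate.

There are $N$ fee levels, called *classes*. Class $i$ has a fee $p_i\ge0$ and a *clock* $N^i$. This is a simple, non-explosive, $(\mathcal E_t)$-adapted counting process started at $0$. A class *rings* when its clock jumps. The classes are partitioned into $m$ *venues*.

**Assumption 2.1.** Each result uses one of the following conditions.

**(H)** If $i<j$ belong to the same venue, every ring of $i$ is a ring of $j$. Classes in different venues almost surely never ring together.

**(P)** Condition (H) holds and the venues are independent. The vector of clocks has stationary increments, and those after time $t$ are independent of $\mathcal E_t$. Each $N^i$ is a Poisson process with intensity $\ell_i>0$.

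The clocks of [3] satisfy (P) with one class per venue. We call this the case of *independent clocks*. A single chain that respects priority has $m=1$. Condition (H) also allows deterministic slots, congestion regimes and non-Markovian delays.

A strategy is a sequence $\alpha=(\tau_n,I_n,\xi_n)_{n\ge1}$. The $\tau_n\in[0,\infty]$ are nondecreasing stopping times. The class $I_n$ and the volume $\xi_n\in\mathbb R$ are $\mathcal F_{\tau_n}$-measurable. Order $n$ is executed at the first ring $\tilde\tau_n$ of $I_n$ strictly after $\tau_n$, and is pending on $[\tau_n,\tilde\tau_n)$.

Let $R^i_t$ count the orders submitted in class $i$ during $[0,t]$, and let $v^i_t$ be the net pending volume of that class. The executed volume and the fees are

$$
D_t=\sum_{\tilde\tau_n\le t}\xi_n,\qquad F_t=\sum_i p_iR^i_t .
$$

The set $\mathcal A_K$ consists of the strategies that never have more than $K$ pending orders and satisfy

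$$
\mathbb E\Big[\sum_iR^i_T+\sup_{t\le T}\big(D_t^2+|v_t|^2\big)\Big]<\infty\qquad\text{for all }T.
$$

Unlike [3], we do not bound the volumes, and we charge fees at submission. For finite $K$, charging them at execution changes the total cost by a bounded amount.

To *offset* a pending order is to submit the opposite volume in the same class. The two orders are then executed together and cancel. The second order pays its fee, and both count towards $K$ until the class rings.

The trader tracks a signal $\Theta$ with $\Theta_0=0$. Unless stated otherwise, $\Theta=\sigma W$, where $\sigma>0$ and $W$ is a standard Brownian motion that is a linear function of $B$. With $X=\Theta-D$, put

$$
J_T(\alpha)=\mathbb E\Big[\int_0^TX_t^2\,dt+F_T\Big],\qquad V_K(T)=\inf_{\mathcal A_K}J_T,\qquad V_K=\inf_{\mathcal A_K}\limsup_{T\to\infty}\frac{J_T}{T}.
$$

A strategy is *blind* if its times and classes are functions of the environment and of $\zeta$ alone. Its volumes may depend on the signal. Let $V^{\rm bl}_K(T)$ be the infimum of $J_T$ over blind strategies in $\mathcal A_K$.

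## 3 Characterization of the Value Function up to Constants

### 3.1 Reduction to a Race

A *schedule* is a strategy without its volumes. It cuts time into *rounds*, each of which ends when an order submitted during that round is executed:

$$
s_0=0,\qquad s_{j+1}=\inf\{\tilde\tau_n:\tau_n\ge s_j\},\qquad L_j=s_{j+1}\wedge T-s_j\wedge T .
$$

The *race problem* is

$$
\mathcal R_K(T)=\inf\ \mathbb E\Big[\sigma^2\sum_{j\ge0}L_j^2+F_T\Big],
$$

where the infimum is over the schedules of strategies in $\mathcal A_K$. Its cost involves neither the signal nor the volumes.

**Theorem 3.1.** *Assume (H) and $\Theta=\sigma W$. For all $T>0$ and $1\le K\le\infty$,*

$$
V_K(T)\ge\tfrac1{47}\,\mathcal R_K(T)\qquad\text{and}\qquad V_{2K-1}(T)\le V^{\rm bl}_{2K-1}(T)\le2\,\mathcal R_K(T).
$$

*In particular, $V^{\rm bl}_{2K-1}(T)\le94\,V_K(T)$.*

*Proof.* See Appendix A.1. ∎

For $K=1$ and $K=\infty$, the two bounds concern the same cap.

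### 3.2 The Knapsack Formula

Let $\mathcal S$ be the family of nonempty sets of classes with at most one class per venue. Under (P), define

$$
\theta_K=\min_{A\in\mathcal S}\max\Big\{\frac1{\ell(A)},\ \frac{\sqrt{p(A)}}{\sigma},\ \frac{M(A)}K\Big\}.\tag{3.1}
$$

Thus $\theta_K\le t$ exactly when a total intensity of at least $1/t$ can be bought within the two budgets $p(A)\le\sigma^2t^2$ and $M(A)\le Kt$.

These budgets have a direct meaning. A position that lags the signal by $t$ costs $\sigma^2t$ per unit time. Keeping the lag at $t$ requires a fresh order in each class of $A$ every $t$ units of time. This costs about $p(A)/t$ in fees per unit time and keeps about $M(A)/t$ orders pending.

**Theorem 3.2 (Knapsack formula).** *Assume (P) and $\Theta=\sigma W$. For every menu and every $1\le K\le\infty$,*

$$
\tfrac1{40}\,\sigma^2\theta_K\le V_K\le16\,\sigma^2\theta_K .
$$

*For any minimizer $A$ in (3.1), the upper bound holds for an explicit blind strategy that uses only classes in $A$.*

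*Proof.* See Appendix A.2. ∎

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, the following hold.*

1. *Some single class, used with one pending order, has long-run cost at most $640\min\{m,\sqrt K\}\,V_K$.*
2. *Some set of at most $\min\{m,\lceil\sqrt K\rceil\}$ classes, used with $K$ pending orders, has long-run cost at most $640\,V_K$.*
3. *For all $N$ and $K$, we have $V_K\ge\frac1{40}\,\sigma^{4/3}\min_i(p_i/\ell_i)^{1/3}$.*
4. *For independent clocks with all $\ell_i\in[\ell,2\ell]$ and all $p_i\in[p,2p]$,*

$$
V_K\asymp\sigma^2\max\Big\{\frac1{N\ell},\ \frac1{\ell\sqrt K},\ \Big(\frac p{\sigma^2\ell}\Big)^{1/3},\ \frac{\sqrt p}\sigma\Big\}.\tag{3.2}
$$

*Proof.* Write $\theta=\theta_K$, and let $A$ be a minimizer of least cardinality.

(1) The fastest class $i$ of $A$ satisfies $m\ell_i\ge\ell(A)\ge1/\theta$ and $K\theta\ell_i^2\ge M(A)\ell_i^2\ge\ell(A)\ge1/\theta$. Also $p_i\le\sigma^2\theta^2$. Apply Theorem 3.2 to the menu $\{i\}$ with one pending order.

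(2) Clearly $|A|\le m$. If $|A|\ge2$, remove one class to obtain $A'$. Minimality forces $\ell(A')<1/\theta$. By Cauchy–Schwarz, $|A'|^2\le\ell(A')M(A')<K$.

(3) We have $\theta^3\ge p(A)/(\sigma^2\ell(A))\ge\sigma^{-2}\min_ip_i/\ell_i$.

(4) Here $\theta\asymp\min_{1\le n\le N}\max\{1/(n\ell),\sqrt{np}/\sigma,n/(\ell K)\}$. Let $t$ be the maximum in (3.2). Each of its four terms is at most a weighted geometric mean of these three quantities, which gives the lower bound. For $n=\lceil1/(\ell t)\rceil\le N$, all three quantities are at most $2t$. ∎

Taking $p$ small and $N\ge\sqrt K$ in (3.2) shows that the order $\sqrt K$ is sharp in both (1) and (2).

### 3.3 Signals with Jumps and the Fee Ladder

Now let $\Theta=B$ be a nonzero symmetric Lévy process. Its Gaussian volatility is $\sigma\ge0$, and its Lévy measure $\mu$ has a finite second moment. For $y>0$, set

$$
\Pi(y)=\min_{A\in\mathcal S}\Big\{\frac{y^2}{\ell(A)}+p(A)\Big\},\qquad H(y)=\frac{\sigma^2}{y^2}+\int\Big(\frac{z^2}{y^2}\wedge1\Big)\mu(dz),
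$$

$$
\Psi=\inf_{y>0}\Big\{y^2+H(y)\Pi(y)+\int_{|z|>y}\Pi(|z|)\,\mu(dz)\Big\}.
$$

Let $A(y)$ be the first minimizer in $\Pi(y)$, in a fixed enumeration of $\mathcal S$. Adding the optimality inequalities at $y<y'$ shows that $\ell(A(y))\le\ell(A(y'))$. Optimality at $y$ then gives $p(A(y))\le p(A(y'))$. So speed and total fee are both nondecreasing in $y$.

The *ladder strategy* with threshold $y$ is as follows. Let $T_0=0$,

$$
T_j=\inf\{t>T_{j-1}:|\Theta_t-\Theta_{T_{j-1}}|\ge y\},\qquad Z_j=\Theta_{T_j}-\Theta_{T_{j-1}} .
$$

At $T_j$, submit the volume $Z_j$ in every class of $A(|Z_j|)$. When one of these orders is executed, offset the others.

**Theorem 3.4.** *Assume (P) and $K=\infty$, and let $\Theta$ be as above. There is an absolute constant $c>0$ such that*

$$
c\,\Psi\le V_\infty\le8\,\Psi .
$$

*The upper bound holds for the infimum over ladder strategies.*

*Proof.* See Appendix A.3. ∎

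**Remark 3.5.** With jumps, a single fee can lose an unbounded factor even on one venue. Take $\sigma=0$, jumps $\pm1$ at total rate $1$, and jumps $\pm n$ at total rate $1/n$. Take $(\ell_1,p_1)=(1,0)$ and $(\ell_2,p_2)=(n^2,n)$. Letting $y\to0$ gives $\Psi\le3$. Class 1 alone has $\Psi\ge\int z^2\,d\mu\ge n$. Class 2 alone has $\Psi\ge\inf_y\{y^2+n(1\wedge y^{-2})\}\ge\sqrt n$.

### 3.4 Exact Constants for Small Fees

**Proposition 3.6.** *Assume independent clocks, $\Theta=\sigma W$, $K=\infty$ and positive fees. With $\Lambda=\sum_i\ell_i$,*

$$
\Big|V_\infty-\frac{\sigma^2}\Lambda-\sigma\sqrt{\frac2{3\Lambda}}\sum_i\sqrt{\ell_ip_i}\Big|\le\sum_ip_i(\Lambda-\ell_i).
$$

*Proof.* See Appendix A.4. ∎

## 4 CEX-DEX Optimal Trading Problem

### 4.1 Model Setup

We take the market of [3], freeze the price impact coefficient of the pool at $\psi>0$, and use the long-run criterion. The CEX price $S$, the DEX price $Z$ and the inventory $Q$ satisfy

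$$
dS=\sigma^SdW^S,\qquad dZ=\kappa(S-Z)\,dt+\sigma^ZdW^Z+\psi\,dD,\qquad dQ=\nu\,dt+dD,
$$

with $Z_0=S_0$, $Q_0=0$ and $B=(W^S,W^Z)$. The CEX trading rate $\nu$ is progressively measurable, with $\mathbb E\int_0^T\nu^2dt<\infty$ for all $T$. Write $\sigma W=\sigma^SW^S-\sigma^ZW^Z$. We assume $\sigma,\kappa,k,\phi>0$ and $\Xi\ge0$. The performance criterion is

$$
G(T)=\mathbb E\Big[-\int_0^T\big(\nu(S+k\nu)+\phi Q^2\big)dt-\sum_{t\le T}\Delta D_t\Big(Z_{t-}+\frac\psi2\Delta D_t\Big)-F_T+Q_TS_T-\Xi Q_T^2\Big].
$$

The DEX cash flow is the second-order expansion of the constant-product formula. Let $G_K$ be the supremum of $\liminf_{T\to\infty}G(T)/T$ over $\nu$ and $\alpha\in\mathcal A_K$.

Let $a$ be the positive root of

$$
\phi-\frac{(\phi+a\kappa\psi^2)^2}{\phi+\kappa\psi}-\frac{a^2\psi^4}k=0.\tag{4.1}
$$

The left side decreases in $a\ge0$, is positive at $0$, and is negative at $1/(2\psi)$. Hence

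$$
G^*=\sigma^2\Big(\frac1{2\psi}-a\Big)>0 .
$$

Appendix B shows that $G^*$ is the value when DEX orders are free and immediate.

### 4.2 The Cost of Latency

**Theorem 4.1.** *Assume (P). There are $c,C>0$, depending only on $(\sigma,\kappa,\psi,k,\phi)$, such that for every menu, every partition into venues and every $K$,*

$$
c\,\min\{1,\theta_K\}\le G^*-G_K\le C\,\min\{1,\theta_K\}.
$$

*Proof.* See Appendix B. ∎

**Trading strategy.** When $\theta_K$ is small, the upper bound is attained by keeping the frictionless CEX rate and tracking the frictionless DEX position with the strategy of Theorem 3.2. No variational inequality has to be solved.

**Priority fees.** Parts (1) and (2) of Corollary 3.3 hold for $G^*-G_K$, by the same proof, with constants depending on the market. In the menu used in [3], fees and intensities grow linearly with the index, and $\min_ip_i/\ell_i$ does not depend on $N$. By the proof of part (3), the loss in our setting then stays above a fixed positive level, however many fees and pending orders are allowed.

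## 5 Conclusions

For Brownian signals and Poisson execution, the order of the cost of latency is set by three sums over a set of fee levels: intensity, fees and mean delays. Several pending orders can gain more than a constant factor only if there are several venues, and they gain at most order $\sqrt K$. Adapting the fee to the dislocation gains at most a constant factor in this setting, whereas with jumps a single fee can lose an unbounded factor.

Except for Proposition 3.6, our bounds are not exact, so they do not resolve percentage gains such as those computed in [3]. Our upper bounds use the joint execution of orders in one class. They do not cover bounded volumes, nonlinear price impact, or orders that cannot be offset.

## References

[1] A. Altarovici, J. Muhle-Karbe and H. M. Soner. Asymptotics for fixed transaction costs. *Finance and Stochastics* 19, 2015.

[2] K. J. Åström and B. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *Proceedings of the 41st IEEE Conference on Decision and Control*, 2002.

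[3] P. Bergault, Y. Hafsi and L. Sánchez-Betancourt. Trading in CEXs and DEXs with priority fees and stochastic delays. arXiv:2602.10798, 2026.

[4] B. Bruder and H. Pham. Impulse control problem on finite horizon with execution delay. *Stochastic Processes and their Applications* 119, 2009.

[5] J. Cai, M. Rosenbaum and P. Tankov. Asymptotic optimal tracking: feedback strategies. arXiv:1603.09472, 2016.

[6] Á. Cartea and L. Sánchez-Betancourt. Optimal execution with stochastic delay. *Finance and Stochastics* 27, 2023.

[7] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24, 2004.

[8] B. Mazorra, C. Schlegel and A. Mamageishvili. Timing games: probabilistic backrunning and spam. arXiv:2602.22032, 2026.

[9] C. C. Moallemi and M. Sağlam. The cost of latency in high-frequency trading. *Operations Research* 61, 2013.

[10] B. Øksendal and A. Sulem. Optimal stochastic impulse control with delayed reaction. *Applied Mathematics and Optimization* 58, 2008.

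[11] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[12] W. E. Pruitt. The growth of random walks and Lévy processes. *Annals of Probability* 9, 1981.

[13] A. E. Shevchenko and Y. A. Yanovich. Priority fees and hedge design in cross-venue arbitrage between centralized and decentralized exchanges. arXiv:2612.50312.

[14] A. L. Stolyar and Q. Wang. Exploiting random lead times for significant inventory cost savings. *Operations Research* 70, 2022.

[15] Y. Sun, Y. Polyanskiy and E. Uysal. Sampling of the Wiener process for remote estimation over a channel with random delay. *IEEE Transactions on Information Theory* 66, 2020.

## A Proofs of the Results in Section 3

Let $\mathcal G_t=\mathcal F_t\vee\mathcal E_\infty$. By independence, $B$ remains a Lévy process in this filtration. For a finite stopping time $s$, put

$$
D^s_u=\sum_{\tau_n<s}\xi_n\mathbf 1_{\{\tilde\tau_n\le u\}} .
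$$

The whole path $D^s$ is $\mathcal F_{s-}\vee\mathcal E_\infty$-measurable. It equals $D$ before the first execution of an order submitted at or after $s$.

We also use an elementary fact. A measure $\pi_0$ on $\mathbb R$ with mass $q$ and density at most $\varrho$ satisfies

$$
\int x^2\,\pi_0(dx)\ge\frac{q^3}{12\varrho^2}.\tag{A.1}
$$

The minimum is attained by the density $\varrho$ on a centred interval.

### A.1 Proof of Theorem 3.1

For $f=0$, the next lemma is an inequality of Burkholder–Davis–Gundy type.

**Lemma A.1.** *Let $W$ be a Brownian motion in a filtration $(\mathcal H_t)$, let $\tau$ be a bounded stopping time, and let $f$ be an $\mathcal H_0\otimes\mathcal B(\mathbb R_+)$-measurable process. Then*

$$
\mathbb E\int_0^\tau(W_t-f_t)^2dt\ge\tfrac1{47}\,\mathbb E\tau^2 .
$$

*Proof.* Let $q(t)=\mathbb P(\tau>t)$. Conditioning on $\mathcal H_{4t/5}$ shows that the measure $\mathbb P(W_t-f_t\in\cdot\,,\ \tau>t)$ has density at most $q(4t/5)(2\pi t/5)^{-1/2}$. By (A.1), with $0/0=0$,

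$$
\mathbb E\big[(W_t-f_t)^2;\tau>t\big]\ge\frac{\pi t}{30}\,\frac{q(t)^3}{q(4t/5)^2}.
$$

Put $I=\int_0^\infty tq(t)\,dt=\mathbb E\tau^2/2$, so that $\int_0^\infty tq(4t/5)\,dt=25I/16$. Hölder's inequality gives

$$
\int_0^\infty t\,\frac{q(t)^3}{q(4t/5)^2}\,dt\ge\Big(\frac{16}{25}\Big)^2I .
$$

Finally, $\frac\pi{60}\big(\frac{16}{25}\big)^2>\frac1{47}$. ∎

**Lower bound.** On $[s_j,s_{j+1})$ we have $X=\sigma W-D^{s_j}$. Apply Lemma A.1 in the filtration $(\mathcal G_{s_j\wedge T+t})_{t\ge0}$ with $\tau=L_j$. The expected loss in round $j$ before time $T$ is at least $\sigma^2\mathbb EL_j^2/47$. Sum over $j$ and add the fees.

**Upper bound.** Fix a schedule with cap $K$. From $\zeta$ alone, generate a pair with the law of $(B,\zeta)$, and run the schedule on this pair and the true environment. The new schedule is blind and has the same race cost and cap. We attach volumes to it by two rules, which maintain at most one *live* order per venue.

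- When a live order is executed, offset all other live orders. No order is then live. This is done before any order scheduled at the same instant.
- When an order of class $i$ is scheduled at time $\tau$, skip it if its venue has a live order of class at least $i$. Otherwise offset the live order of that venue, if there is one, and submit $X_\tau$ in class $i$. This becomes the live order of the venue.

Within a round, the live order of a venue has the highest class scheduled there so far. By (H), the round therefore ends exactly when a live order is executed, and only one live order is executed at that time. All other orders are executed in cancelling pairs.

Thus $D$ is constant within a round, and at its end $D$ becomes $\Theta_\tau$ for some time $\tau$ of that round. On $[s_j,s_{j+1})$ we obtain $D_t=\Theta_{\rho_t}$ with $s_{j-1}\le\rho_t\le t$, where $s_{-1}=0$ and $\rho$ is independent of $\Theta$. With $L_{-1}=0$,

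$$
\mathbb E\int_0^TX_t^2dt=\sigma^2\,\mathbb E\int_0^T(t-\rho_t)\,dt\le\sigma^2\,\mathbb E\sum_j\Big(\frac{L_j^2}2+L_jL_{j-1}\Big)\le\frac32\sigma^2\,\mathbb E\sum_jL_j^2 .
$$

Each scheduled order is offset at most once, so the fees at most double. Both $|D|$ and $|v^i|$ are bounded on $[0,T]$ by $2\sup_{t\le T}|\Theta_t|$, which gives the required integrability.

Every pending order is a scheduled order or the offset of a pending scheduled order. If $K$ scheduled orders are pending, none has been executed since the latest one was scheduled, so the latest one has not been offset. Hence at most $2K-1$ orders are pending. ∎

### A.2 Proof of Theorem 3.2

Let $\Gamma(s,h)$ be the set of classes that receive an order during $[s,s+h)$. Let $E(s,h)$ be the event that some order submitted at or after $s$ is executed by $s+h$.

**Lemma A.2.** *Assume (P). Let $s$ be a finite stopping time. Let $h>0$, $\lambda\ge0$ and a family $\mathcal C$ of sets of classes be $\mathcal F_s$-measurable. Suppose that $\mathcal C$ is closed under taking subsets, and that $\ell(A)\le\lambda$ for all $A\in\mathcal C\cap\mathcal S$. Then*

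$$
\mathbb P\big(E(s,h)\mid\mathcal F_s\big)\le\lambda h+\mathbb P\big(\Gamma(s,h)\notin\mathcal C\mid\mathcal F_s\big).
$$

*Proof.* For $t>s$, let $A_t$ consist of the highest class of $\Gamma(s,t-s)$ in each venue that this set meets. This process is predictable. On $E(s,h)\cap\{\Gamma(s,h)\in\mathcal C\}$, condition (H) gives

$$
\sum_i\int_{(s,s+h]}\mathbf 1_{\{i\in A_t,\ A_t\in\mathcal C\}}\,dN^i_t\ge1 .
$$

The compensator of the left side is at most $\lambda h$. ∎

The next lemma allows a drift, which is needed in Appendix B.

**Lemma A.3.** *Assume (P), and let $\alpha\in\mathcal A_K$ and $0<h\le\theta_K/8$. Let $X$ be adapted with $dX=b\,dt+\sigma\,dW-dD$. For all large $T$,*

$$
\int_0^{T-h}\mathbb E\Big(X_{s+h}-\int_s^{s+h}b_u\,du\Big)^2ds+\mathbb EF_T\ge\frac{\sigma^2hT}5 .
$$

*Proof.* Write $\theta=\theta_K$. We may assume $\mathbb EF_T\le\sigma^2hT/5$. Take

$$
\mathcal C=\{A:\ p(A)<\sigma^2\theta^2,\ M(A)<K\theta\}.
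$$

By (3.1), Lemma A.2 applies with $\lambda=1/\theta$. Put $q(s)=1-\mathbb P(E(s,h))$. Markov's inequality gives

$$
q(s)\ge1-\frac h\theta-\frac{\mathbb E\,p(\Gamma(s,h))}{\sigma^2\theta^2}-\frac{\mathbb E\,M(\Gamma(s,h))}{K\theta}.\tag{A.2}
$$

A given order is submitted in $[s,s+h)$ for a set of $s$ of measure at most $h$. The integrals over $[0,T-h]$ of the two expectations in (A.2) are therefore at most $h\,\mathbb EF_T$ and $h\sum_i\mathbb ER^i_T/\ell_i$.

Let $k^i_t$ be the number of pending orders in class $i$. Then $R^i_T=k^i_T+\int_{(0,T]}k^i_{t-}\,dN^i_t$. For finite $K$ this yields a form of Little's law,

$$
\sum_i\frac{\mathbb ER^i_T}{\ell_i}\le K\Big(T+\max_i\frac1{\ell_i}\Big).
$$

For $K=\infty$, the last term of (A.2) vanishes. In both cases, for large $T$,

$$
\frac1T\int_0^{T-h}q(s)\,ds\ge1-\frac18-\frac1{320}-\frac18-o(1)\ge0.74 .
$$

Outside $E(s,h)$, the variable $X_{s+h}-\int_s^{s+h}b_u\,du$ equals $\sigma(W_{s+h}-W_s)$ plus the $\mathcal G_s$-measurable variable $X_s+D_s-D^s_{s+h}$. By (A.1), its second moment is at least $\frac\pi6\sigma^2h\,q(s)^3$. Jensen's inequality and $\frac\pi6(0.74)^3>\frac15$ finish the proof. ∎

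Taking $b=0$ and $h=\theta_K/8$ gives $V_K\ge\sigma^2\theta_K/40$.

**Lemma A.4.** *Assume (P). Let $A$ be a minimizer in (3.1) and write $\theta=\theta_K$. Let $\Theta$ be any continuous adapted process with $\Theta_0=0$ and $\mathbb E\sup_{t\le T}\Theta_t^2<\infty$ for all $T$. There is a blind strategy in $\mathcal A_K$, using only classes in $A$, for which $D_t=\Theta_{\rho_t}$. The time $\rho_t\le t$ depends only on the clocks, and*

$$
\mathbb E(t-\rho_t)\le15\,\theta,\qquad\mathbb E(t-\rho_t)^2\le C\theta^2,\qquad F_T\le\sigma^2\theta\,(T+2\theta),
$$

*where $C$ is absolute.*

*Proof.* Put $h=4\theta$ and $X=\Theta-D$.

*Case 1: some $i\in A$ has $\ell_ih\ge1$.* At each multiple of $\theta$ at which nothing is pending, submit $X$ in class $i$. The fee bound follows from $p_i\le\sigma^2\theta^2$.

Let $r_1$ be the last ring of $i$ up to $t$, and $r_2$ the last ring up to $r_1-\theta$. Set either to $0$ if it does not exist. If $r_2>0$, an order is submitted in $[r_2,r_2+\theta)$ and executed by $r_1$. Hence $\rho_t\ge r_2$ in all cases. So $t-\rho_t$ is stochastically dominated by $\theta$ plus two exponential variables of mean at most $4\theta$, and the moment bounds follow.

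*Case 2: $\ell_ih<1$ for all $i\in A$.* Let $u_i=\lceil1/(\ell_ih)\rceil$, so that $1\le u_i\ell_ih\le2$. Call $(nh,(n+1)h]$ cell $n$. Class $i\in A$ is *open* in cell $n$ if $n<u_i$, or if it rang in one of the previous $u_i$ cells. Let $o_i(n)$ be the indicator of this event.

At time $nh$, submit $X_{nh}$ in every open class. At the first ring of an open class in the cell, offset the other orders of this batch. The cell then *succeeds*, and $D$ becomes $\Theta_{nh}$. If no open class rings, offset the whole batch at the end of the cell.

Each cell costs at most $2p(A)\le2\sigma^2\theta^2$, which gives the fee bound. Before its first ring, and between consecutive rings, class $i$ receives at most two orders for each of at most $u_i$ cells. The number of pending orders is therefore always at most

$$
\sum_{i\in A}2u_i\le\frac{4M(A)}h\le K .
$$

Fix $j$ consecutive cells, and let $\Sigma=\sum_n\sum_{i\in A}\ell_ih\,o_i(n)$, summed over these cells. Given the past, cell $n$ fails with probability $\exp(-\sum_i\ell_ih\,o_i(n))$. Successive conditioning gives $\mathbb E[e^{\Sigma};\text{all $j$ cells fail}]=1$. By Cauchy–Schwarz and the independence of the venues,

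$$
\mathbb P(\text{all $j$ cells fail})^2\le\mathbb Ee^{-\Sigma}=\prod_{i\in A}\mathbb E\exp\Big(-\ell_ih\sum_no_i(n)\Big).
$$

The variables $o_i(n)$ with $n$ in one residue class modulo $u_i$ are independent. Since $\mathbb P(o_i(n)=0)\le e^{-1}$,

$$
\mathbb Ee^{-u_i\ell_ih\,o_i(n)}\le2e^{-1}-e^{-2}<e^{-1/2}.
$$

Hölder's inequality over the residue classes, as in [7], bounds the $i$-th factor by $e^{-j/(2u_i)}\le e^{-j\ell_ih/4}$. Because $\ell(A)h\ge4$, all $j$ cells fail with probability at most $e^{-j/2}$. Consequently,

$$
\mathbb P\big(t-\rho_t>(j+1)h\big)\le e^{-j/2},\qquad j\ge0 .
$$

This gives the second moment bound, and $\mathbb E(t-\rho_t)\le h\big(1+(1-e^{-1/2})^{-1}\big)<15\theta$.

In both cases $|D|$ and $|v^i|$ are bounded on $[0,T]$ by $2\sup_{t\le T}|\Theta_t|$, so the strategy is admissible. ∎

For $\Theta=\sigma W$ we have $\mathbb EX_t^2=\sigma^2\mathbb E(t-\rho_t)$. Hence $V_K\le16\sigma^2\theta_K$, which completes the proof of Theorem 3.2. ∎

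### A.3 Proof of Theorem 3.4

The function $\Pi$ is positive and nondecreasing, and $\Pi(y)/y^2$ is nonincreasing.

**Upper bound.** Consider the ladder strategy with threshold $y$. On $[0,T]$, both $|D|$ and $|v^i|$ are at most $\sum_{T_j\le T}|Z_j|$. This sum is bounded by $2y$ times a renewal count plus the total size of the jumps larger than $y$. It is therefore square integrable, and the strategy is admissible.

For $T_n\le t<T_{n+1}$,

$$
X_t=(\Theta_t-\Theta_{T_n})+\sum_{j\le n}Z_j\mathbf 1_{\{\text{no order of batch $j$ is executed by }t\}} .
$$

Reflecting the increments of $\Theta$ on $(T_{j-1},T_j]$ preserves the law, all the times $T_k$ and all the indicators. It changes the sign of $Z_j$ and of no other term. The cross terms in $\mathbb EX_t^2$ therefore vanish.

Given $\Theta$, batch $j$ waits a mean time $1/\ell(A(|Z_j|))$ and costs at most $2p(A(|Z_j|))$. By the renewal-reward theorem, the long-run cost is at most

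$$
y^2+2\,\mathbb E\Pi(|Z_1|)/\mathbb ET_1 .
$$

Here $0<\mathbb ET_1<\infty$, since $\Theta$ is a nonzero Lévy process. From $|Z_1|\le y+|\Delta\Theta_{T_1}|$, the inequality $\Pi(2x)\le4\Pi(x)$ and the compensation formula, we get

$$
\mathbb E\Pi(|Z_1|)\le4\Pi(y)+4\,\mathbb ET_1\int_{|z|>y}\Pi(|z|)\,\mu(dz).
$$

By time $T_1$, either a jump larger than $y$ has occurred, or the process with those jumps removed has modulus at least $y$. Markov's inequality and Wald's identities give $1\le H(y)\,\mathbb ET_1$, an estimate of Pruitt's type [12]. Combining these bounds and minimizing over $y$ yields $V_\infty\le8\Psi$.

**Lower bound.** We use the concentration inequality for infinitely divisible laws [11, Chapter III]. It provides an absolute constant $C_0$ such that, for all $h,y>0$,

$$
\sup_x\mathbb P\big(|\Theta_h-x|\le y/2\big)\le C_0\,\big(hH(y)\big)^{-1/2}.\tag{A.3}
$$

Fix a strategy and a number $w>0$ with $J_T\le wT$ for all large $T$. Put $y^2=16w$ and $C_1=16C_0^2$. We bound the two other terms of $\Psi$ by absolute multiples of $w$.

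*Step 1: small movements.* Take $h=C_1/H(y)$. Outside $E(s,h)$, the gap $X_{s+h}$ equals $\Theta_{s+h}-\Theta_s$ plus a $\mathcal G_s$-measurable variable. By (A.3) and Markov's inequality,

$$
\mathbb P(E(s,h))\ge1-\frac14-\frac{\mathbb EX_{s+h}^2}{4w}.
$$

The average of the right side over $s\in[0,T-h]$ is at least $\frac12-o(1)$.

Let $\mathcal C=\{A:p(A)\le8wh\}$. As in Lemma A.3, the average of $\mathbb P(\Gamma(s,h)\notin\mathcal C)$ is at most $\frac18+o(1)$. Lemma A.2 then forces the existence of $A\in\mathcal C\cap\mathcal S$ with $\ell(A)h\ge\frac38$. Hence $\Pi(y)\le4y^2h$, that is,

$$
H(y)\Pi(y)\le4C_1y^2.\tag{A.4}
$$

*Step 2: large jumps.* Put $\varepsilon=\min\{1/8,1/(16C_1)\}$ and $h(z)=\varepsilon\Pi(|z|)/z^2$ for $|z|>y$. Then $h(z)\le\bar h:=\varepsilon\Pi(y)/y^2$, and (A.4) gives

$$
\int_{|z|>y}h(z)\,\mu(dz)\le\bar h\,H(y)\le\tfrac14 .
$$

A jump of size $z$ at time $s$, with $|z|>y$, opens the window $[s,s+h(z)]$. Call a time *free* if it lies in no window opened strictly earlier. This property is predictable, and each fixed time is free with probability at least $3/4$. Windows opened at free times are disjoint.

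Let $s$ be the time of the $n$-th large jump, $z$ its size, and $\mathcal H=\mathcal F_{s-}\vee\sigma(|z|)$. We claim that, given $\mathcal H$, the expected cost incurred in its window is at least $\varepsilon\Pi(|z|)/8$.

Take $\mathcal C=\{A:p(A)\le\Pi(|z|)/2\}$. If $\mathbb P(\Gamma(s,h(z))\notin\mathcal C\mid\mathcal H)\ge1/8$, the expected fees are at least $\Pi(|z|)/16$, which proves the claim.

Suppose otherwise. Every $A\in\mathcal C\cap\mathcal S$ has $z^2/\ell(A)\ge\Pi(|z|)/2$, so $\ell(A)h(z)\le2\varepsilon\le1/4$. Lemma A.2 gives $\mathbb P(E(s,h(z))\mid\mathcal H)\le3/8$. Outside this event, for $0\le t\le h(z)$,

$$
X_{s+t}=z+Y_t,\qquad Y_t=\Theta_{s-}+(\Theta_{s+t}-\Theta_s)-D^s_{s+t}.
$$

The sign of $z$ is uniform and independent of $\mathcal H\vee\sigma(Y)$. Thus $|z+Y_t|\ge|z|$ with conditional probability at least $1/2$. It follows that $\mathbb E[X_{s+t}^2\mid\mathcal H]\ge z^2/8$, and integrating over $t$ proves the claim.

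Sum over the large jumps at free times in $[0,T]$. The compensation formula gives

$$
J_{T+\bar h}\ge\frac{3T}4\cdot\frac\varepsilon8\int_{|z|>y}\Pi(|z|)\,\mu(dz).
$$

Together with (A.4), this yields $\Psi\le\big(16+64C_1+32/(3\varepsilon)\big)w$. ∎

### A.4 Proof of Proposition 3.6

Put $Y^i=X-v^i$ and $a_i=\ell_i/\Lambda$. A ring of class $i$ sends $X$ to $Y^i$. Itô's formula for $X^2$ gives

$$
J_T+\frac{\mathbb EX_T^2}\Lambda=\frac{\sigma^2T}\Lambda+\sum_i\mathbb E\Big[a_i\int_0^T(Y^i_t)^2dt+p_iR^i_T\Big].\tag{A.5}
$$

The process $Y^i$ moves like $\sigma W$. It jumps only when an order is submitted in class $i$ or when another class rings. We use the test function of the classical fixed-cost problem (see [1, 5]):

$$
f_i(x)=p_i\Big(1-\big(1-x^2/\delta_i^2\big)_+^2\Big),\qquad\delta_i^4=\frac{6\sigma^2p_i}{a_i},\qquad g_i=\sigma\sqrt{\frac{2a_ip_i}3}.
$$

It takes values in $[0,p_i]$ and has a Lipschitz derivative. Moreover $\frac{\sigma^2}2f_i''(x)+a_ix^2\ge g_i$ almost everywhere, with equality for $|x|<\delta_i$.

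Each jump changes $f_i(Y^i)$ by at most $p_i$. By Itô's formula, the $i$-th expectation in (A.5) is at least $g_iT-p_i(\Lambda-\ell_i)T-p_i$. If the long-run cost is finite, $\mathbb EX_T^2$ is bounded along some sequence $T\to\infty$. This proves the lower bound.

For the upper bound, submit $Y^i$ in class $i$ whenever $|Y^i|$ reaches $\delta_i$. After each ring of another class, submit in class $i$ the volume that restores $Y^i$ to its previous value. Then $Y^i$ is a Brownian motion reset to $0$ at $\pm\delta_i$. The strategy is admissible, because $D=\Theta-Y^i$ at each ring of $i$.

Each reset lowers $f_i(Y^i)$ by exactly its fee. Hence the $i$-th expectation in (A.5) is at most $g_iT+p_i(\Lambda-\ell_i)T$. ∎

## B Proof of Theorem 4.1

In this appendix, $c$ and $C$ denote positive constants depending only on $(\sigma,\kappa,\psi,k,\phi)$.

**Step 1: completing the square.** Let $Y=S-Z$, so that $dY=-\kappa Y\,dt+\sigma\,dW-\psi\,dD$. Marked at the CEX price, a DEX execution earns

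$$
\Delta D\Big(Y_--\frac\psi2\Delta D\Big)=-\frac{\Delta(Y^2)}{2\psi}.
$$

Itô's formula for $QS$ and $Y^2$ gives

$$
G(T)=\frac{\sigma^2T}{2\psi}-\mathbb E\Big[\int_0^T\Big(\frac\kappa\psi Y^2+\phi Q^2+k\nu^2\Big)dt+F_T+\frac{Y_T^2}{2\psi}+\Xi Q_T^2\Big].\tag{B.1}
$$

The process $U=Y+\psi Q$ is continuous, with $dU=(\psi\nu-\kappa Y)dt+\sigma\,dW$. Define

$$
\eta=\frac{\phi+a\kappa\psi^2}{\phi+\kappa\psi}\in(0,1),\qquad X=\frac{Y-\eta U}\psi,\qquad e=\nu+\frac{a\psi}kU .
$$

By (4.1),

$$
\frac\kappa\psi Y^2+\phi Q^2+k\nu^2+2aU(\psi\nu-\kappa Y)=(\phi+\kappa\psi)X^2+ke^2 .
$$

Applying Itô's formula to $aU^2$, we obtain

$$
G^*T-G(T)=\mathcal L_T+\mathbb E\Big[\frac{Y_T^2}{2\psi}+\Xi Q_T^2-aU_T^2\Big],\tag{B.2}
$$

where

$$
\mathcal L_T=\mathbb E\Big[\int_0^T\big((\phi+\kappa\psi)X^2+ke^2\big)dt+F_T\Big].
$$

With $r=\kappa\eta+a\psi^2/k>0$ and $\bar\sigma=(1-\eta)\sigma/\psi>0$, the new variables satisfy

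$$
dU=(-rU-\kappa\psi X+\psi e)\,dt+\sigma\,dW,\qquad dX=b\,dt+\bar\sigma\,dW-dD,
$$

where $b$ is a fixed linear combination of $U$, $X$ and $e$. Let $\theta$ be (3.1) computed with $\bar\sigma$. Then $c\theta_K\le\theta\le C\theta_K$, so it suffices to prove the theorem with $\theta$.

**Step 2: lower bound on the loss.** Fix a control with $\liminf G(T)/T>-\infty$. By (B.1), $\int_0^T\mathbb EU_t^2dt=O(T)$. Hence $\mathbb EU_T^2$ is bounded along some sequence $T\to\infty$.

Itô's formula for $U^2$ and Young's inequality give $r\,\mathbb E\int_0^TU^2dt\le\sigma^2T+C\mathcal L_T$. Therefore $\mathbb E\int_0^Tb^2dt\le C(T+\mathcal L_T)$. For $h\le\min\{\theta/8,1\}$ and large $T$, Lemma A.3 and Cauchy–Schwarz yield

$$
\frac{\bar\sigma^2hT}5\le2\,\mathbb E\int_0^TX^2dt+2h^2\,\mathbb E\int_0^Tb^2dt+\mathbb EF_T\le C\mathcal L_T+Ch^2T .
$$

Take $h=\min\{\theta/8,h_0\}$, where $h_0$ is small and depends only on the market. Then $\mathcal L_T\ge chT$ for all large $T$. Evaluating (B.2) along the sequence above gives $\liminf G(T)/T\le G^*-c\min\{1,\theta\}$.

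**Step 3: upper bound on the loss.** Not trading loses $G^*$, which settles the case $\theta\ge1$. Suppose $\theta<1$. Let $dU^*=-rU^*dt+\sigma\,dW$ with $U^*_0=0$, and put

$$
Y^*=\eta U^*,\qquad Q^*=\frac{1-\eta}\psi U^*,\qquad\nu^*=-\frac{a\psi}kU^*,\qquad\Theta_t=Q^*_t-\int_0^t\nu^*_u\,du .
$$

These processes solve the state equations with $\Theta$ in place of $D$, and they have $X=e=0$. The target $\Theta$ is independent of the clocks. It has volatility $\bar\sigma$ and a drift bounded in $L^2$.

Use $\nu=\nu^*$ and the strategy of Lemma A.4. Then $\delta_t=\Theta_t-\Theta_{\rho_t}$ satisfies $\sup_t\mathbb E\delta_t^2\le C(\theta+\theta^2)\le C\theta$. Solving the linear state equations gives

$$
Q_t-Q^*_t=-\delta_t,\qquad Y_t-Y^*_t=\psi\Big(\delta_t-\kappa\int_0^te^{-\kappa(t-u)}\delta_u\,du\Big).
$$

Both $X$ and $e$ are linear in these two differences. Hence $\mathcal L_T\le C\theta(T+1)$, and the terminal terms in (B.2) are bounded in $T$. Thus $G^*-G_K\le C\theta$. ∎

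Identity (B.2) does not use the delays. With the first paragraph of Step 2, it shows that free and immediate orders cannot earn more than $G^*$ in the long run. Step 3, with zero fees and $\theta\to0$, shows that they can approach it.
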